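# Calibration meets Optimal Transport: Independent PITs, Guaranteed Skill, and Least Favorable Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic forecasts of a time series face two standard checks. Each forecast should be conditionally calibrated, and the probability integral transforms (PITs) should be serially independent. When the forecaster may use outside information, neither check alone implies any skill. We determine exactly how much skill they imply together. For outcomes with a joint density and any mixture of quantile scores, the worst mean score of a forecast that passes both checks is the value of an optimal transport problem between the series and white noise. Under the continuous ranked probability score (CRPS), the Brenier map yields the least favorable forecast, whereas the Knothe–Rosenblatt map yields the ideal forecast given the past. Unless the outcomes are independent, the least favorable forecast is strictly better than climatology and strictly worse than the ideal one. On the rank scale, the guaranteed coefficient of determination is
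$$\inf \mathrm R^*=\frac6n\,W_2^2(\text{copula of the series},\ \text{independence copula}).$$
For stationary Gaussian series we obtain a counterpart of the Kolmogorov–Szegő formula, with the arithmetic mean of the root spectrum replacing the geometric mean. Binary outcomes are exceptional. There, independent uniform PITs guarantee an expected logarithmic score at least as good as that of every time series model. This fails already for three outcomes.

## 1 Introduction

A forecast can be reliable and yet useless. The climatological distribution is auto-calibrated, so it satisfies every notion in the calibration hierarchy of Gneiting and Resin (2023), recently refined by Resin, Yang and Gneiting (2026). In time series, evaluators therefore also require the PITs to be independent (Dawid, 1984; Diebold et al., 1998; Kheifets, 2015). The force of this requirement has been debated. Gneiting et al. (2007), following Hamill (2001), showed that poor forecasts can have uniform PITs. Mitchell and Wallis (2011) replied that such examples lack the serial dependence that makes PIT diagnostics informative.

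The closest rigorous result is Theorem C.1 of Gneiting and Resin (2023), which proves a claim of Tsyplakov (2011). If the forecasts are functions of the preceding outcomes alone, then independent uniform PITs force them to be ideal. As those authors point out, the conclusion fails when other information enters. Operational forecasts nearly always use other information, and the evaluator rarely knows what it is. What does a clean calibration report certify then?

In this paper, we answer the question with no assumption on the forecaster's information. Table 1 previews the results. Section 2 contains the main theorem, which identifies the worst possible mean score with an optimal transport value. Section 3 treats stationary series, where the answer is governed by entropy and by the spectrum. Section 4 turns to binary and categorical outcomes. The paper closes with a discussion in Section 5, and Appendix A supplies a counterexample.

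**Table 1.** Worst performance compatible with each requirement. In the last column, $g$ is the spectral density of a Gaussian series, $\langle\cdot\rangle$ averages over frequencies, and the worst logarithmic score is $\frac12\log(2\pi e\sigma^2)$.

| Requirement | Worst CRPS | Worst $\sigma$ |
|---|---|---|
| Independent uniform PITs | unbounded | unbounded |
| Auto-calibration | climatological value | $\langle g\rangle^{1/2}$ |
| **Both** | **Brenier value** | $\langle\sqrt g\rangle$ |
| Ideal given information that includes the past | Knothe–Rosenblatt value | $\exp\langle\log\sqrt g\rangle$ |

Our tools are classical. The link between quantile scores and covariances with a uniform variable underlies vector quantile regression (Carlier et al., 2016). The two transport maps are compared by Carlier et al. (2010), and Chernozhukov et al. (2017) use the Brenier map to define multivariate ranks. Root spectra appear in transport distances between stationary processes (Gray et al., 1975) and in least squares whitening (Eldar and Oppenheim, 2003). The sharpness principle studied by Pal (2009) asks how sharp a calibrated forecast can be. We ask how sharp it must be. To our knowledge, the resulting guarantees and their attainment by auto-calibrated forecasts are new.

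## 2 Joint calibration, couplings, and guaranteed skill

We write $\mathcal L$ for a law or conditional law and identify laws on $\mathbb R$ with their cumulative distribution functions (CDFs). The uniform law on $(0,1)^n$ is $\Pi$, the standard normal CDF is $\Phi$, and $z_{-t}$ is the vector $z$ without its $t$-th coordinate.

### 2.1 Prediction spaces and joint calibration

Let $Y=(Y_1,\dots,Y_n)$ have law $P$ and marginals $P_t$. A *forecast sequence* consists of random CDFs $F_1,\dots,F_n$ on a probability space $(\Omega,\mathcal A,\mathbb Q)$ that also carries $Y$. The space may vary with the sequence, and the dependence between forecasts and outcomes is unrestricted. The PITs are
$$Z_t=F_t(Y_t-)+U_t\,\{F_t(Y_t)-F_t(Y_t-)\},$$
where the $U_t$ are independent standard uniform variables, independent of all forecasts and outcomes.

The forecast $F_t$ is *auto-calibrated* if $F_t=\mathcal L(Y_t\mid F_t)$. This holds whenever $F_t$ is the conditional law of $Y_t$ given some $\sigma$-algebra. It is *conditional exceedance probability (CEP) calibrated* if
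$$\mathbb Q(Z_t\le\alpha\mid q_\alpha(F_t))=\alpha\quad\text{almost surely, for all }\alpha\in(0,1),$$
where $q_\alpha$ is the lower quantile. Auto-calibration implies CEP calibration, which implies that $Z_t$ is uniform. For continuous, strictly increasing CDFs, CEP calibration is quantile calibration, the property displayed in quantile reliability diagrams (Gneiting and Resin, 2023, Section 2.3).

**Definition 2.1.** A forecast sequence is *jointly calibrated* if every $F_t$ is CEP calibrated and $Z_1,\dots,Z_n$ are independent. It is *jointly auto-calibrated* if, in addition, every $F_t$ is auto-calibrated.

The *ideal forecasts* $\mathcal L(Y_t\mid Y_1,\dots,Y_{t-1})$ are jointly auto-calibrated (Rosenblatt, 1952; Diebold et al., 1998).

**Example 2.2.**

(a) The *climatological* forecasts $F_t=P_t$ are auto-calibrated, but their PITs inherit the dependence of $Y$.

(b) Let the $\xi_t$ be independent standard normal variables, independent of $Y$. The forecasts $\mathcal N(Y_t-\sigma\xi_t,\sigma^2)$ have the independent uniform PITs $\Phi(\xi_t)$. They become arbitrarily poor as $\sigma\to\infty$.

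(c) Now let $Y_t=\xi_t+m_t$, where $m_t=\frac12(\xi_{t-1}+\xi_{t+1})$. A forecaster who observes the indicator $m_t$ and issues $\mathcal N(m_t,1)$ is jointly auto-calibrated. The predictive variance is $1$, against $3/2$ for climatology and $1/4$ for the ideal forecast from the infinite past. By Theorem 3.2 below, no stationary jointly auto-calibrated density forecast has a worse logarithmic score.

Constructions such as (c) specify a joint law and do not violate time order. By successive conditioning, any joint law can be generated in the order $F_1,Y_1,F_2,Y_2,\dots$, with $F_t$ acting as a signal received before $Y_t$.

### 2.2 Scores as covariances

The elementary quantile scores of Ehm et al. (2016) are
$$\mathrm S_{\alpha,\theta}(F,y)=(\mathbf 1\{y<q_\alpha(F)\}-\alpha)\,(\mathbf 1\{y\le\theta\}-\mathbf 1\{q_\alpha(F)\le\theta\})\ \ge 0 .$$
We consider all mixtures
$$\mathrm S=\int \mathrm S_{\alpha,\theta}\,d\nu(\alpha,\theta),\tag{1}$$
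where $\nu$ is a locally finite measure on $(0,1)\times\mathbb R$. The choice $d\nu=2\,d\alpha\,d\theta$ gives the CRPS. Other choices give its weighted versions, the Brier score at a threshold, the pinball loss, and the interval score.

We write $\bar{\mathrm S}=\frac1n\sum_t\mathbb E\,\mathrm S(F_t,Y_t)$ for the mean score. Its values for the climatological and the ideal forecasts are $\mathsf{UNC}$ and $\bar{\mathrm S}_{\rm id}$, respectively.

**Lemma 2.3.** *If $F_t$ is CEP calibrated, then*
$$\mathbb E\,\mathrm S_{\alpha,\theta}(F_t,Y_t)=\operatorname{cov}(\mathbf 1\{Z_t\le\alpha\},\mathbf 1\{Y_t\le\theta\}).$$

*Proof.* Let $q=q_\alpha(F_t)$. If $Y_t<q$, then $Z_t<\alpha$. If $Y_t>q$, then $Z_t\ge\alpha$, and the event $Z_t=\alpha$ is null. If $Y_t=q$, the second factor of the score vanishes. Hence, almost surely,
$$\mathrm S_{\alpha,\theta}(F_t,Y_t)=(\mathbf 1\{Z_t\le\alpha\}-\alpha)(\mathbf 1\{Y_t\le\theta\}-\mathbf 1\{q\le\theta\}).$$
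The term involving $\mathbf 1\{q\le\theta\}$ has mean zero by CEP calibration. ∎

### 2.3 The transport formula

A *coupling* $\pi$ is a joint law of $Y\sim P$ and $Z\sim\Pi$. Put
$$M_\pi(\alpha,\theta)=\frac1n\sum_{t=1}^n\operatorname{cov}_\pi(\mathbf 1\{Z_t\le\alpha\},\mathbf 1\{Y_t\le\theta\}),\qquad \mathsf{OT}=\sup_\pi\int M_\pi\,d\nu .$$
The marginals are fixed, so $M_\pi$ is linear in $\pi$, and $\mathsf{OT}$ is the value of a Monge–Kantorovich problem. Every coupling satisfies
$$M_\pi(\alpha,\theta)\le\frac1n\sum_{t}\{\min(\alpha,P_t(\theta))-\alpha P_t(\theta)\},\tag{2}$$
$$|M_\pi(\alpha,\theta)-M_\pi(\alpha',\theta')|\le|\alpha-\alpha'|+\max_t|P_t(\theta)-P_t(\theta')|.\tag{3}$$
By Lemma 2.3, the right-hand side of (2) integrates to $\mathsf{UNC}$.

**Assumption 2.4.** The law $P$ has a Lebesgue density $p$, the score is of the form (1), and $\mathsf{UNC}<\infty$.

**Theorem 2.5.** *Under Assumption 2.4,*
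$$\sup_{\text{jointly calibrated}}\bar{\mathrm S}\ =\sup_{\text{jointly auto-calibrated}}\bar{\mathrm S}\ =\ \mathsf{OT}.$$
*The suprema may be restricted to continuous predictive CDFs. The bound $\bar{\mathrm S}\le\mathsf{OT}$ for jointly calibrated sequences holds even if $P$ has no density.*

In particular, climbing the hierarchy from CEP calibration to auto-calibration does not improve the guarantee. Every value in $[0,\mathsf{OT})$ occurs, since a coin toss between a jointly auto-calibrated sequence and the point masses at the outcomes preserves joint auto-calibration.

A general coupling does not arise from calibrated forecasts. The next lemma shows that optimal couplings do.

**Lemma 2.6.** *Let $P$ have a density. Let $c(y,z)$ be continuously differentiable in $y$, with $\partial_yc$ bounded and strictly increasing in $z\in(0,1)$, and put $C(y,z)=\sum_tc(y_t,z_t)$. Let $\varphi$ be a real function on $(0,1)^n$ such that $\psi(y)=\sup_z\{C(y,z)-\varphi(z)\}$ is finite. Suppose that a coupling satisfies*
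$$\psi(Y)+\varphi(Z)=C(Y,Z)\quad\text{almost surely}.\tag{4}$$
*Then the forecasts $F_t=\mathcal L(Y_t\mid Z_{-t})$ are continuous and jointly auto-calibrated, and their PITs are $Z_1,\dots,Z_n$.*

*Proof.* The function $\psi$ is Lipschitz. By Rademacher's theorem, it is differentiable $P$-almost everywhere. The coupling is therefore concentrated on the set $\Gamma$ of pairs $(y,z)$ such that $\psi(y)+\varphi(z)=C(y,z)$ and $\psi$ is differentiable at $y$.

If $(y,z)\in\Gamma$, then $\psi-C(\cdot,z)$ is minimal at $y$. Hence $\partial_t\psi(y)=\partial_yc(y_t,z_t)$ for every $t$. Since $\partial_yc$ is strictly increasing in its second argument, $y$ determines $z$ on $\Gamma$.

Now let $(y,z)$ and $(y',z')$ lie in $\Gamma$, with $z_{-t}=z'_{-t}$ and $z_t<z'_t$. Then $(y,z')\notin\Gamma$, so
$$\psi(y)+\varphi(z')>C(y,z'),\qquad \psi(y')+\varphi(z)\ge C(y',z).$$
Adding these inequalities gives $C(y,z)+C(y',z')>C(y,z')+C(y',z)$. All coordinates except the $t$-th cancel, leaving
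$$\int_{y_t}^{y'_t}\{\partial_yc(u,z'_t)-\partial_yc(u,z_t)\}\,du>0 .$$
The integrand is positive, so $y_t<y_t'$.

Given $Z_{-t}$, the pair $(Y_t,Z_t)$ thus lives on a planar set on which $v<v'$ implies $u<u'$ for any two points $(u,v)$ and $(u',v')$. For a point $(u,v)$ of this set, we have, up to conditional null sets,
$$\{Z_t<v\}\subseteq\{Y_t<u\},\qquad\{Y_t\le u\}\subseteq\{Z_t\le v\}.$$
As $Z_t$ is conditionally uniform, $v\le F_t(u-)\le F_t(u)\le v$. Hence $F_t(Y_t-)=F_t(Y_t)=Z_t$ almost surely. So $F_t$ has no atoms, and its PIT is $Z_t$ regardless of $U_t$. Finally, $F_t$ is a conditional law of $Y_t$ and is therefore auto-calibrated. ∎

*Proof of Theorem 2.5.* For a jointly calibrated sequence, the law $\pi$ of $(Y,Z)$ is a coupling. Lemma 2.3 and Tonelli's theorem give $M_\pi\ge0$ and $\bar{\mathrm S}=\int M_\pi\,d\nu\le\mathsf{OT}$.

Let $\mathcal C$ be the set of couplings that arise from continuous, jointly auto-calibrated sequences. It remains to show that
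$$\sup_{\pi\in\mathcal C}\int M_\pi\,d\nu\ \ge\ \sup_\pi\int M_\pi\,d\nu.\tag{5}$$

First, let $\nu$ be finite with a positive, bounded, continuous density $h$. Then $\int M_\pi\,d\nu=\frac1n\mathbb E_\pi C(Y,Z)$ for the bounded continuous cost
$$c(y,z)=\int(\mathbf 1\{z\le\alpha\}-\alpha)\,\mathbf 1\{y\le\theta\}\,d\nu(\alpha,\theta).$$
Its derivative $\partial_yc(y,z)=\int_0^1(\alpha-\mathbf 1\{z\le\alpha\})\,h(\alpha,y)\,d\alpha$ is bounded and strictly increasing in $z$. For a bounded continuous cost, Kantorovich duality provides a maximizing coupling and a conjugate pair $\varphi,\psi$ satisfying (4) (Villani, 2009, Theorem 5.10). By Lemma 2.6, this coupling belongs to $\mathcal C$.

Next, let $\nu$ have compact support. The functions $M_\pi$ are uniformly bounded. They are uniformly equicontinuous by (3), since the $P_t$ are continuous. Mollifying $\nu$ and adding a small multiple of a positive, bounded, continuous probability density therefore changes $\int M_\pi\,d\nu$ arbitrarily little, uniformly in $\pi$. So (5) follows from the first case.

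Finally, let $\nu$ be general, and let $\nu_k$ be its restrictions to compact sets increasing to $(0,1)\times\mathbb R$. Take any coupling $\pi'$ with $\int M_{\pi'}\,d\nu>-\infty$. By (2), $M_{\pi'}$ is $\nu$-integrable. Since $M_\pi\ge0$ for $\pi\in\mathcal C$,
$$\sup_{\pi\in\mathcal C}\int M_\pi\,d\nu\ \ge\ \sup_{\pi\in\mathcal C}\int M_\pi\,d\nu_k\ \ge\ \int M_{\pi'}\,d\nu_k\ \longrightarrow\ \int M_{\pi'}\,d\nu .$$
This proves (5). ∎

### 2.4 Least favorable forecasts

For the CRPS, $\mathsf{UNC}$ is finite exactly when $Y$ has a finite first moment. Hoeffding's covariance identity then gives $\mathsf{OT}=T(P)/n$, where, for any law $\mu$ on $\mathbb R^n$ with finite first moment,
$$T(\mu)=\sup\Big\{\sum_t\mathbb E\,[Y_t(2Z_t-1)]:\ Y\sim\mu,\ Z\sim\Pi\Big\}.\tag{6}$$

Two classical maps carry $\Pi$ to $\mu$. The *Brenier map* is the gradient of a convex function $\varphi$ on the open cube. It exists for every $\mu$ (Brenier, 1991; McCann, 1995). The *Knothe–Rosenblatt map* $R$ is defined recursively: $R_t(z)$ is the $z_t$-quantile of $Y_t$ given $Y_s=R_s(z)$ for $s<t$.

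Let $K(\mu)$ be the value of the sum in (6) when $Y=R(Z)$. The expected CRPS of a distribution $G$ under itself is $\int_0^1G^{-1}(z)(2z-1)\,dz$. Hence $K(\mu)$ is the total expected CRPS of the ideal forecasts under $\mu$.

**Lemma 2.7.** *A coupling attains (6) if, and only if, $Y=\nabla\varphi(Z)$ almost surely. Moreover, $K(\mu)\le T(\mu)$, with equality only if $\mu$ is a product measure.*

*Proof.* Let $\psi(y)=\sup_z\{y\cdot z-\varphi(z)\}$. This is finite because $\varphi$ is bounded below on the cube. Since $\nabla\varphi$ is $\Pi$-integrable, so is $\varphi$, and hence $\psi$ is $\mu$-integrable. For every coupling,
$$\mathbb E[Y\cdot Z]\le\int\varphi\,d\Pi+\int\psi\,d\mu,$$
with equality exactly when $Y$ is almost surely a subgradient of $\varphi$ at $Z$. As $\varphi$ is differentiable almost everywhere, the first claim follows.

If $K(\mu)=T(\mu)$, then $R=\nabla\varphi$ almost everywhere. Thus $\partial_sR_t=\partial_tR_s$ in the sense of distributions. For $s\ne t$, one of the two sides vanishes because $R$ is triangular. So $R_t$ depends on $z_t$ alone, and $\mu$ is a product. ∎

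**Theorem 2.8.** *Let Assumption 2.4 hold for the CRPS. Let $Y=\nabla\varphi(Z)$ and $F_t^*=\mathcal L(Y_t\mid Z_{-t})$.*

*(a) The sequence $(F^*_t)$ is jointly auto-calibrated and has mean score $\mathsf{OT}$. The PITs of every jointly calibrated sequence with this mean score satisfy $Y=\nabla\varphi(Z)$.*

*(b) Unless $Y_1,\dots,Y_n$ are independent, $\ \bar{\mathrm S}_{\rm id}<\mathsf{OT}<\mathsf{UNC}$.*

*(c) The forecasts $F_t^*$ have densities $f_t^*$, and $\prod_tf_t^*(Y_t)\le p(Y)$ almost surely.*

*Proof.* Part (a) follows from Lemma 2.7 and from Lemma 2.6 with $c(y,z)=yz$.

The first inequality in (b) is contained in Lemma 2.7. If $\mathsf{OT}=\mathsf{UNC}$, the optimal coupling maximizes each term of (6) separately. Lemma 2.7 in dimension one then gives $Y_t=P_t^{-1}(Z_t)$, so the outcomes are independent.

For (c), the Alexandrov Hessian $D^2\varphi$ exists almost everywhere and satisfies $p(\nabla\varphi)\det D^2\varphi=1$ almost everywhere on the cube (McCann, 1997, Section 4). In particular, it is positive definite. Given $Z_{-t}$, the outcome $Y_t$ is the image of $Z_t$ under the increasing function $\partial_t\varphi$, whose derivative $\partial_t^2\varphi$ is positive almost everywhere. Hence $F_t^*$ has a density, with $f_t^*(Y_t)=1/\partial_t^2\varphi(Z)$. Hadamard's inequality, $\det D^2\varphi\le\prod_t\partial_t^2\varphi$, completes the proof. ∎

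By part (c), the least favorable forecast has a total logarithmic score at least as large as that of the ideal forecast on almost every path.

### 2.5 A guaranteed coefficient of determination

Suppose that the outcomes have a common marginal $P_0$. Let $\mathrm R^*=1-\bar{\mathrm S}/\mathsf{UNC}$, the population form of the coefficient of determination of Gneiting and Resin (2023). Let $C_P$ be the copula of $Y$, that is, the law of $V=(P_0(Y_t))_{t\le n}$. We write $W_2$ for the quadratic Wasserstein distance.

**Corollary 2.9.** *Let $P$ have a density.*

*(a) Under the CRPS on the rank scale, $d\nu=2\,d\alpha\,dP_0(\theta)$, the infimum of $\mathrm R^*$ over jointly calibrated sequences is $\frac6nW_2^2(C_P,\Pi)$. If the forecasts are CEP calibrated and their PITs have an arbitrary joint law $\zeta$, then*
$$\mathrm R^*\ge\frac6n\,\{W_2(C_P,\Pi)-W_2(\zeta,\Pi)\}^2.\tag{7}$$

*(b) Under the elementary score $\mathrm S_{\alpha,\theta}$ with $\alpha=P_0(\theta)\in(0,1)$, the infimum is $\bar d/\{2\alpha(1-\alpha)\}$. Here $\bar d$ is Ornstein's (1973) distance, the least expected fraction of disagreements between $(\mathbf 1\{Y_t\le\theta\})_{t\le n}$ and a sequence of independent Bernoulli$(\alpha)$ variables.*

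*Proof.* In (a), $\mathsf{UNC}=\frac16$ and
$$\int M_\pi\,d\nu=\frac2n\sum_t\operatorname{cov}(V_t,Z_t)=\frac16-\frac1n\mathbb E\|V-Z\|^2 .$$
Theorem 2.5 gives the infimum. Lemma 2.3 does not use independence, so $\mathrm R^*=\frac6n\mathbb E\|V-Z\|^2\ge\frac6nW_2^2(C_P,\zeta)$ for any CEP calibrated sequence. The triangle inequality gives (7).

In (b), $\mathsf{UNC}=\alpha(1-\alpha)$, and $M_\pi(\alpha,\theta)$ equals $\alpha(1-\alpha)$ minus half the expected fraction of disagreements between $\mathbf 1\{Y_t\le\theta\}$ and $\mathbf 1\{Z_t\le\alpha\}$. Every coupling of these two indicator sequences extends to a coupling of $P$ and $\Pi$, so Theorem 2.5 applies. ∎

Inequality (7) shows that the guarantee is stable when the PITs are only approximately independent. A calibrated forecast whose PITs are less dependent than the outcomes must have skill.

## 3 Stationary series: Entropy and spectra

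### 3.1 The guarantee in the long run

Let $(Y_t)_{t\in\mathbb Z}$ be strictly stationary, and let $\mathcal A_t=\sigma(Y_s:s\le t)$. We use the CRPS. Write $\mathsf{OT}_n$ for the worst mean score over $n$ consecutive outcomes, and $\bar{\mathrm S}_\infty$ for the expected score of $\mathcal L(Y_1\mid\mathcal A_0)$.

Let $H_n(\theta)$ be the Shannon entropy of $(\mathbf 1\{Y_t\le\theta\})_{1\le t\le n}$. Threshold events generate the Borel sets, and entropy is subadditive. So the series has zero Kolmogorov–Sinai entropy exactly when $H_n(\theta)/n\to0$ for every $\theta$.

**Theorem 3.1.** *Suppose that $\mathbb E|Y_0|<\infty$ and that all finite-dimensional distributions have densities. Then $\mathsf{OT}_\infty=\lim_n\mathsf{OT}_n$ exists and lies in $[\bar{\mathrm S}_\infty,\mathsf{UNC}]$. Moreover:*

*(a) $\mathsf{OT}_\infty=\mathsf{UNC}$ if, and only if, the outcomes are independent.*

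*(b) $\mathsf{OT}_\infty=0$ if, and only if, the series has zero Kolmogorov–Sinai entropy.*

*(c) If $\bigcap_t\mathcal A_t$ is trivial, then $\mathsf{OT}_\infty=\bar{\mathrm S}_\infty$ if, and only if, the outcomes are independent.*

*Proof.* Restricting a coupling to two adjacent blocks shows that $n\,\mathsf{OT}_n$ is subadditive. Thus the limit exists and equals $\inf_n\mathsf{OT}_n\le\mathsf{UNC}$.

For the lower bound, fix $k$ and divide time into blocks of length $k$. Couple each block with a uniform vector, optimally for the conditional law of the block given the past, using fresh randomness each time. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Each uniform vector is independent of the earlier outcomes and of the earlier uniform vectors. With $\mu_k=\mathcal L(Y_1,\dots,Y_k\mid\mathcal A_0)$, we obtain
$$\mathsf{OT}_\infty\ge\tfrac1k\,\mathbb E\,T(\mu_k)\ge\tfrac1k\,\mathbb E\,K(\mu_k)=\bar{\mathrm S}_\infty.\tag{8}$$
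For independent outcomes $\bar{\mathrm S}_\infty=\mathsf{UNC}$, which gives the "if" parts of (a) and (c).

(a) If $\mathsf{OT}_\infty=\mathsf{UNC}$, then $\mathsf{OT}_n=\mathsf{UNC}$ for all $n$. Theorem 2.8(b) gives independence.

(b) Let $B_t=\mathbf 1\{Y_t\le\theta\}$. Under any coupling the $Z_t$ are independent, so the mutual informations satisfy
$$\sum_tI(Z_t;B_t)\le I(Z_1,\dots,Z_n;B_1,\dots,B_n)\le H_n(\theta).$$
The inequalities of Pinsker and Jensen give $M_\pi(\alpha,\theta)\le\{H_n(\theta)/(2n)\}^{1/2}$. If the entropy is zero, (2) and dominated convergence yield $\mathsf{OT}_n\to0$.

Conversely, suppose that $(B_t)$ has positive entropy rate for some $\theta$. Then $r=\mathbb Q(B_1=1\mid B_s,\,s\le0)$ satisfies $b=\mathbb E[r(1-r)]>0$. The randomized PITs of $1-B_t$ given its own past are independent and uniform. They define a coupling with $2\int_0^1M_\pi(\alpha,\theta)\,d\alpha=b$. By Theorem 2.5, for every $n$ there is a jointly calibrated sequence with mean Brier score at least $b/2$ at the threshold $\theta$. By (3), its mean Brier score is at least $b/4$ on a neighborhood of $\theta$ that does not depend on $n$. The CRPS is the integral of the Brier scores, so $\mathsf{OT}_\infty>0$.

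(c) If equality holds in (8) for all $k$, then every $\mu_k$ is almost surely a product, by Lemma 2.7. Hence $\mathcal L(Y_k\mid\mathcal A_{k-1})=\mathcal L(Y_k\mid\mathcal A_0)$. By stationarity, $\mathcal L(Y_1\mid\mathcal A_0)=\mathcal L(Y_1\mid\mathcal A_{1-k})$. The right-hand side tends to $\mathcal L(Y_1)$ by backward martingale convergence, so the outcomes are independent. ∎

The first half of the proof of (b) is a quantitative form of the disjointness of independent and zero entropy processes (Furstenberg, 1967).

### 3.2 A counterpart of the Kolmogorov–Szegő formula

Let $\langle v\rangle=\frac1{2\pi}\int_{-\pi}^\pi v(\omega)\,d\omega$. Suppose that the series has positive, finite variance and a spectral density $g$, normalized so that $\operatorname{cov}(Y_t,Y_0)=\langle e^{it\omega}g\rangle$.

We now also allow the evaluator to check calibration against $L\ge0$ lagged outcomes, in the spirit of Strähl and Ziegel (2017):
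$$F_t=\mathcal L(Y_t\mid F_t,Y_{t-1},\dots,Y_{t-L}).\tag{9}$$
For $L=0$, this is auto-calibration. Define
$$\sigma_L=\min_{a\in\mathbb R^L}\Big\langle\,\Big|1-\sum_{j=1}^La_je^{-ij\omega}\Big|\,\sqrt g\,\Big\rangle,\qquad\text{so that}\qquad\sigma_0=\langle\sqrt g\rangle .$$
The minimum is attained and positive, because a nonzero trigonometric polynomial has finitely many zeros.

**Theorem 3.2.** *Let $(F_t,Y_t)$ be strictly stationary, let (9) hold, and let the PITs be pairwise independent.*

*(a) The expected CRPS is at most $\sigma_L/\sqrt3$. If the forecasts have densities $f_t$, then*
$$\mathbb E[-\log f_t(Y_t)]\le\tfrac12\log(2\pi e\,\sigma_L^2).\tag{10}$$

*(b) For every Gaussian series with spectral density $g$, some stationary Gaussian forecast satisfies (9), has independent PITs, and attains (10). Its expected CRPS is $\sigma_L/\sqrt\pi$.*

*(c) As $L\to\infty$, $\sigma_L$ decreases to $\sigma_\infty=\exp\langle\log\sqrt g\rangle$.*

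*Proof.* (a) Let $\xi_t$ be either $\sqrt3(2Z_t-1)$ or $\Phi^{-1}(Z_t)$. In both cases $(\xi_t)$ has spectral density $1$. By (9), $\xi_t$ is uncorrelated with $Y_{t-1},\dots,Y_{t-L}$. A cross-spectral density is bounded in modulus by the geometric mean of the two spectral densities. With the minimizing $a$, we obtain
$$\mathbb E[Y_t\xi_t]=\operatorname{cov}\Big(Y_t-\sum_ja_jY_{t-j},\ \xi_t\Big)\le\sigma_L.\tag{11}$$
By Lemma 2.3, the expected CRPS is $\mathbb E[Y_t(2Z_t-1)]$. This gives the first bound.

For a distribution $F$ with a density and finite variance, let $h(F)$ be its differential entropy, and let $m(F)=\int_0^1F^{-1}(z)\Phi^{-1}(z)\,dz>0$. Talagrand's (1996) inequality states that $W_2^2(F,\Phi)$ is at most twice the Kullback–Leibler divergence of $F$ from $\Phi$. Expanding both sides gives
$$h(F)\le\tfrac12\log(2\pi)+m(F)-\tfrac12 .$$
Applying this after division by $m(F)$ yields $h(F)\le\frac12\log(2\pi e)+\log m(F)$.

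Under auto-calibration, the expected logarithmic score is $\mathbb E\,h(F_t)$, and $\mathbb E\,m(F_t)=\mathbb E[Y_t\Phi^{-1}(Z_t)]$. Jensen's inequality and (11) prove (10).

(b) Consider the real Banach space of integrable functions $v$ with $v(-\omega)=\overline{v(\omega)}$. In this space, $\sigma_L$ is the distance from $\sqrt g$ to the span of $e^{-ij\omega}\sqrt g$, $1\le j\le L$. By the Hahn–Banach theorem, there is a function $u$ with the same symmetry such that
$$|u|\le1,\qquad\langle\sqrt g\,\bar u\rangle=\sigma_L,\qquad\langle e^{-ij\omega}\sqrt g\,\bar u\rangle=0\quad(1\le j\le L).$$

Let $\eta$ and $\eta'$ be independent standard Gaussian white noises. Realize the centered series by filtering $\eta$ with the transfer function $\sqrt g$. Let $\xi$ be the sum of $\eta$ filtered with $u$ and $\eta'$ filtered with $(1-|u|^2)^{1/2}$. Then $\xi$ is standard Gaussian white noise, $\operatorname{cov}(Y_t,\xi_t)=\sigma_L$, and $\operatorname{cov}(Y_{t-j},\xi_t)=0$ for $1\le j\le L$.

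Put $m_t=Y_t-\sigma_L\xi_t$. By joint normality, $\xi_t$ is independent of $(m_t,Y_{t-1},\dots,Y_{t-L})$. So $F_t=\mathcal N(m_t,\sigma_L^2)$ satisfies (9), has the PITs $\Phi(\xi_t)$, and has the stated scores.

(c) Every polynomial $A$ in the definition of $\sigma_L$ satisfies $\langle\log|A|\rangle\ge0$. Hence $\sigma_L\ge\sigma_\infty$ by Jensen's inequality. By the Cauchy–Schwarz inequality, $\sigma_L\le\min_A\langle|A|^2g\rangle^{1/2}$. The latter is the root mean squared error of linear prediction from $L$ lags. It tends to $\sigma_\infty$ by the Kolmogorov–Szegő formula (Brockwell and Davis, 1991, Section 5.8). ∎

**Example 3.3.** Consider a Gaussian first-order autoregression with coefficient $\rho$ and unit innovation variance. Gauss's integral for the arithmetic–geometric mean gives
$$\sigma_0=\big\langle|1-\rho e^{i\omega}|^{-1}\big\rangle=1\big/\operatorname{AGM}\big(1,\sqrt{1-\rho^2}\big).$$
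For $\rho=0.9$, the ideal, least favorable and climatological standard deviations are $1$, $1.45$ and $2.29$.

The arithmetic–geometric mean is at least the geometric mean. So, for these series, joint auto-calibration guarantees at least half of the ideal forecast's gain in logarithmic score over climatology. No positive fraction is guaranteed in general. A deep, narrow notch in a flat spectrum makes $\sigma_\infty$ arbitrarily small, while $\sigma_0$ stays close to $\langle g\rangle^{1/2}$.

**Remark 3.4.** For $k$-step forecasts, the PITs are required to be independent only at lags of at least $k$. Parts (a) and (b) with $L=0$ then hold with $\sigma_0$ replaced by $\max_w\langle\sqrt{gw}\rangle$, where $w$ ranges over the nonnegative cosine polynomials of degree less than $k$ with $\langle w\rangle=1$. In the proof of (a), $w$ is the spectral density of $\xi$. In that of (b), $\xi$ is $\eta$ filtered with $\sqrt w$.

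## 4 Binary and categorical outcomes

For discrete outcomes, the bound $\bar{\mathrm S}\le\mathsf{OT}$ remains valid. However, the independent randomization in the PITs makes their independence a stronger constraint. For binary outcomes, the shortfall seen in Theorem 2.8(c) disappears.

Let $\ell_t=F_t(\{Y_t\})$. Any forecast based on past outcomes alone assigns successive probabilities whose product is $Q(Y)$, for some probability mass function $Q$. Thus
$$D_Q=\log\frac{Q(Y)}{\prod_t\ell_t}$$
is the amount by which that competitor beats $(F_t)$ in total logarithmic score.

**Theorem 4.1.** *Let the outcomes and the forecasts be supported on $\{0,1\}$, and let the PITs be independent and uniform. Then $\mathbb E\,e^{D_Q}\le1$ for every law $Q$ on $\{0,1\}^n$. Consequently,*
$$\mathbb E\,D_Q\le0\qquad\text{and}\qquad\mathbb Q(D_Q\ge x)\le e^{-x}\quad\text{for all }x>0 .$$
*In particular, the expected logarithmic score is at most that of the ideal forecasts.*

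*Proof.* Given all forecasts and outcomes, the variables $|Z_t-Y_t|$ are independent and uniform on $[0,\ell_t]$. Fix a corner $y\in\{0,1\}^n$ and $\varepsilon\in(0,1)$. Then
$$\varepsilon^n=\mathbb Q\big(|Z_t-y_t|\le\varepsilon\text{ for all }t\big)\ \ge\ \mathbb E\Big[\mathbf 1\{Y=y\}\prod_t\frac{\varepsilon}{\max(\varepsilon,\ell_t)}\Big].$$
Divide by $\varepsilon^n$ and let $\varepsilon\downarrow0$. By monotone convergence, $\mathbb E[\mathbf 1\{Y=y\}/\prod_t\ell_t]\le1$. In particular, all $\ell_t$ are positive almost surely. Multiplying by $Q(y)$ and summing over $y$ proves the first claim. The others follow from the inequalities of Jensen and Markov, with $Q=P$ for the last. ∎

If the forecasts themselves depend on past outcomes only, strict propriety now forces them to be ideal. Theorem 4.1 thus contains the binary case of Theorem C.1 of Gneiting and Resin (2023) and extends it to arbitrary information.

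**Proposition 4.2.** *With three ordered outcome values, there is a jointly auto-calibrated sequence whose expected logarithmic score exceeds that of the ideal forecasts.*

The example is given in Appendix A. The full guarantee can nevertheless be restored by using several PITs per outcome. Let outcomes and forecasts be supported on $\{0,\dots,J\}$. For $j=1,\dots,J$, forecast the binary event $\{Y_t\ge j\}$ with the probability
$$\mathbf 1\{Y_t\ge j-1\}\,\frac{F_t([j,\infty))}{F_t([j-1,\infty))},$$
where $0/0=0$. We call the $nJ$ randomized PITs of these binary forecasts the *continuation PITs*. They are independent and uniform whenever the $F_t$ are conditional laws along a filtration that contains the past outcomes, since the binary forecasts are then successive conditional laws as well.

**Corollary 4.3.** *If the continuation PITs are independent and uniform, then the conclusions of Theorem 4.1 hold for every law $Q$ on $\{0,\dots,J\}^n$.*

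*Proof.* The $J$ binary outcomes at time $t$ determine $Y_t$, and the probabilities assigned to them multiply to $\ell_t$. Apply Theorem 4.1 to the $nJ$ binary outcomes. ∎

## 5 Discussion

Calibration and skill are usually treated as separate attributes of a forecast. For dependent outcomes they are linked. Conditional calibration and independent PITs together force a definite amount of skill, whatever information the forecaster uses, and this amount is a transport distance of the outcomes from independence. Both sides of the debate described in Section 1 therefore have a point. Independence of the PITs does exclude uninformative calibrated forecasts. Yet every dependent series with a joint density and finite mean admits a forecast that passes both checks exactly and loses to a pure time series model.

The reason is that neither check involves the direction of time. Both are invariant under a permutation of the forecast cases, and so is the Brenier map, whereas the Knothe–Rosenblatt map is not. An evaluator who wants to certify that the past has been used efficiently should also check calibration against lagged outcomes. Theorem 3.2 gives the exact benefit of each additional lag for Gaussian series. For categorical outcomes, continuation PITs offer an alternative.

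Several questions remain. We have proved sharpness of the transport bound only for outcomes with a joint density, and the exact worst case for three or more categories is open. The logarithmic score is not of the form (1), and we have evaluated its worst case for real-valued outcomes only in the Gaussian setting. For non-Gaussian stationary series, the least favorable forecasts are constructed separately at each horizon. Finally, the results concern population quantities, and estimating the guaranteed skill from a single trajectory is a natural next step.

## Appendix A: Counterexample (Proposition 4.2)

We take $n=2$ and the outcome values $1,2,3$. The idea is to make a rare middle outcome cluster in time, and to cancel the effect on the PITs.

Let $N\ge8$ be even, let $\delta=N^{-2}$, and let $u_j=\frac12+j\delta$. For $j=1,\dots,N$, forecast $j$ assigns the probabilities $(u_j,\delta,1-u_j-\delta)$. Let $\mu$ be the law of $(j,y)$ when $j$ is uniform and $y$ is drawn from forecast $j$. Under $\mu$, the forecast is auto-calibrated.

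Put $w_j=\min(j,N-j)$ for $0\le j\le N$, and define
$$a(j,y)=w_j\,\mathbf 1\{y=2\},\qquad b(j,y)=(w_j-w_{j-1})\,\mathbf 1\{y=1\},\qquad s=a+b.$$
The randomized PIT maps the signed measures $a\mu$ and $b\mu$ to measures with the respective densities
$$\frac1N\sum_{j=1}^Nw_j\mathbf 1_{(u_j,\,u_j+\delta]}\qquad\text{and}\qquad\frac1N\sum_{j=1}^N(w_j-w_{j-1})\mathbf 1_{(0,\,u_j]} .$$
Since $w_0=w_N=0$, summation by parts shows that these densities are negatives of each other. In particular, $m=\int a\,d\mu=-\int b\,d\mu=1/(4N)$.

Let the two forecast–outcome pairs have the density
$$\gamma=1+\tfrac12\{a\otimes a-b\otimes b-m(s\otimes1+1\otimes s)\}$$
with respect to $\mu\otimes\mu$. As $|b|\le1$ and $|s|\le N/2$, we have $\gamma\ge\frac38+\frac12a\otimes a>0$. Integrating the expression in braces over either argument gives $ma+mb-ms=0$. So both marginals equal $\mu$, and both forecasts are auto-calibrated. Under the PIT map, the images of $a\otimes a$ and $b\otimes b$ agree, and the image of $s$ vanishes. Hence $(Z_1,Z_2)$ is uniform on the square.

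The total expected logarithmic score is $2H(Y_1\mid F_1)$, while that of the ideal forecasts is $H(Y_1,Y_2)$. The difference equals
$$I(Y_1;Y_2)-2I(F_1;Y_1).$$
Let $\bar u$ be the mean of $u_j$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives
$$I(F_1;Y_1)\le\operatorname{var}(u_j)\Big(\frac1{\bar u}+\frac1{1-\bar u-\delta}\Big)\le\frac{N^2\delta^2}{12}\cdot6\le\delta .$$

On the other hand, $r=\mathbb Q(Y_1=Y_2=2)\ge m^2/2=\delta/32$, whereas this event has probability $\delta^2$ under the product of the marginals. The function $r\mapsto r\log(r/\delta^2)-r$ increases for $r\ge\delta^2$. By the data processing inequality,
$$I(Y_1;Y_2)\ge r\log\frac r{\delta^2}-r\ge\frac\delta{32}\Big(\log\frac{N^2}{32}-1\Big).$$
For large $N$ this exceeds $2\delta$, so the difference is positive. ∎
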